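# Robust Two-Dimensional Memories for Continuous Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether noisy local dynamics in two dimensions can remember a continuous variable, such as a phase or an orientation. For every compact Lie group $G$ with finite center, including $O(2)$, $SO(3)$ and $SU(N)$, we construct a translation-invariant, $G$-symmetric probabilistic cellular automaton that stores an element of $G$ forever in an on-site order parameter. The memory survives every sufficiently weak finite-range perturbation that respects the symmetry. When the center is infinite, no such memory exists. As a consequence, continuous symmetries are spontaneously broken throughout an open set of two-dimensional dynamics with compact spins and strictly positive transition densities. The Mermin–Wagner theorem therefore fails out of equilibrium without any fine tuning.

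---

***Introduction:*** Toom's rule stores one bit in a noisy two-dimensional lattice [1]. Pajouheshgar, Bhardwaj, Selub and Lake found that many other rules do the same, and proposed searching next for $U(1)$ memories [2]. Later work has produced further one-bit mechanisms [3] and results on asynchronous updates [4]. A phase poses a different problem. A small rotation turns one valid state into another, so a majority vote cannot recognize it as an error.

There are standard reasons to expect a negative answer. Short-range equilibrium systems of compact spins do not break continuous symmetries in two dimensions [5]. Out of equilibrium, a diffusively relaxing phase still has a variance that grows like $\log t$, and the generic nonlinearity increases its fluctuations [6,7]. The known ways around this use structure beyond an internal symmetry: self-propulsion [8], an imposed flow [9], a conservation law [10], conserved noise [11], or a conservation law combined with a bath that has long memory [12]. The evidence in those works comes from approximate theories and simulations. Here we prove that an internal symmetry is enough, and determine for which groups a robust memory exists.

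Let $G$ be a compact Lie group, identified with a group of unitary matrices, and let $\|\cdot\|$ be the operator norm. Each site $x\in\mathbb Z^2$ has a state $s_x$ in a compact metric space $S$, which carries a continuous $G$-action and an invariant probability measure. A *symmetric rule* $\mathcal A$ is a Markov kernel that draws the new state of a site from the states in the surrounding $3\times3$ block, has a continuous density, and commutes with the global action of $G$. All sites update simultaneously and independently.

In a *symmetric perturbation of strength $p$ and range $\rho$*, site $x$ at time $t$ uses $\mathcal A$ with probability $1-p$ and a kernel $\mathcal N_{x,t}$ with probability $p$. This may be any measurable kernel that reads the states within distance $\rho$ and commutes with $G$. It may vary in space and time, and it may read every variable that the rule keeps at those sites.

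***Which symmetries can be remembered:*** An *order parameter* is a continuous map $\psi$ from $S$ to unitary matrices with $\psi(hs)=h\psi(s)$ for all $h\in G$.

**Definition 1 (robust $G$-memory).** A symmetric rule is a robust $G$-memory of accuracy $\delta$ if there are an order parameter $\psi$ and a translation-invariant initial distribution $\mu$ with the following property. For every $\rho\ge1$ there is $p_c>0$ such that, under every symmetric perturbation of range $\rho$ and strength at most $p_c$, the process started from the rotated distribution $h\mu$ satisfies
$$
\mathsf P\big[\,\|\psi(s_x(t))-h\|>\delta\,\big]\le\delta
\qquad\text{for all } h\in G,\ x\in\mathbb Z^2,\ t\ge0. \tag{1}
$$

**Theorem 1 (classification of continuous memories).** *If the center of $G$ is finite, a robust $G$-memory exists in two dimensions for every accuracy $\delta>0$, with $S$ the product of $G$ and a finite set. If the center is infinite, none exists with $\delta<1/2$.*

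The case $G=O(2)$ is a memory for a phase: an angle can be stored forever if the noise has no handedness. If only $U(1)$ is imposed, the noise can make the angle precess, and this is the only obstruction. The same argument shows that the noise must be required to respect the symmetry (Sec. I). Since influence travels at finite speed, (1) also gives a memory time on $L\times L$ tori that diverges with $L$, which is the criterion used in [2].

**Corollary 2 (a stable phase with broken continuous symmetry).** *Let $G$ have finite center. There is a space $S$ as above with the following property for every $\rho\ge1$. Among translation-invariant $G$-symmetric automata of range $\rho$ with bounded transition densities, there is a nonempty set, open in the supremum norm, in which every automaton has a density bounded away from zero and a translation-invariant stationary state $\nu$ whose rotations $h\nu$, $h\in G$, are all distinct.*

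We know of no earlier proof that such a phase exists in two dimensions. The next two paragraphs explain the mechanism. Complete proofs are in the supplementary information.

***Outrunning phase diffusion:*** At each step every site draws a fresh random frame in $G$, and records digitally how it differs from the previous frames nearby. With these records an orientation can be carried along a path in spacetime, acquiring an error of size $\sigma$ per step. Now carry it along $m^2$ disjoint paths of length $O(Q)$ and average the results. If the errors are independent and unbiased, the final error is of order $\sigma\sqrt Q/m$. In two dimensions we can take $m=Q^{0.9}$ and still gather the results in time $O(Q)$. The averages form records of the same kind on a coarser lattice, with smaller errors. Iterating produces an increasingly stable reference, which is passed back down to the sites.

Averaging over paths is the idea behind the recovery of group elements on $\mathbb Z^3$ by Abbe, Massoulié, Montanari, Sly and Srivastava [13]; see also [14]. There, an ideal observer processes independent, unbiased measurements. Here the noisy lattice must do the processing itself, in real time. We use Gács's self-simulation, with its coordinates repaired by Toom's rule [15], in the fixed-point form of [16]. A similar architecture was recently used for a quantum memory [17].

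***Hiding the order from the noise:*** Reliable computation does not make the errors independent or unbiased. A perturbation that sees the stored orientation can exert a steady torque on it. A perturbation that sees the running averages can correlate errors over arbitrarily long times.

The main new step removes both effects. At each scale, the measurements to be averaged are taken in a small region that receives no information from larger scales and contains no copy of the order parameter. We prove that the resulting errors are, with overwhelming probability, functions of nearby randomness alone (Proposition 8). Symmetry then makes their mean vanish. These regions occupy a summable fraction of space, so the order parameter can still be displayed on all but a small fraction of the sites.

***Outlook:*** Theorem 1 is an existence result. The alphabet is enormous, the threshold is tiny, the initial state is specially prepared, and the updates are synchronous. It remains open whether a simple rule can do the same, and the learning methods of [2] may be suited to finding one. We also leave open the asynchronous case, and whether groups with infinite center support a stable phase that is ordered but precesses.

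---

# Supplementary information

### Contents

- Section I proves the negative half of Theorem 1.
- Section II defines the automaton.
- Section III shows that digital errors become rare at high levels.
- Section IV shows that analog errors are determined locally.
- Section V shows that analog errors shrink from level to level.
- Section VI completes the proofs of Theorem 1 and Corollary 2.

All lattice distances are in the supremum norm.

## I. The obstruction from the center

**Proposition 3 (precession).** *If the center of $G$ is infinite, there is no robust $G$-memory of accuracy $\delta<1/2$.*

*Proof.* Suppose $\mathcal A$ is one, with density $a$, and let $p=p_c$ for $\rho=1$. Let $\mathcal A_1$ have density $(1-p/2)a+p/2$. Let $\mathcal A_z$ apply $\mathcal A_1$ and then rotate the output by a central element $z\ne I$. The center is compact and infinite, so $z$ can be taken arbitrarily close to $I$. By uniform continuity, the density of $\mathcal A_z$ is then at least $(1-p)a$. Both rules are therefore symmetric perturbations of strength $p$.

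If $s(t)$ evolves under $\mathcal A_1$, then $z^ts(t)$ evolves under $\mathcal A_z$. By (1), the events $\|\psi(s_0(t))-I\|\le\delta$ and $\|z^t\psi(s_0(t))-I\|\le\delta$ each have probability above $1/2$, so they intersect. Hence $\|z^t-I\|\le2\delta<1$ for all $t$. But $z$ has an eigenvalue other than $1$, and some power of that eigenvalue has nonpositive real part. ∎

If the noise were not required to be symmetric, any $z\neq I$ near $I$ could be used. No group of positive dimension could then be stored.

## II. The automaton

### A. The group and the scales

From now on the center of $G$ is finite. Its Lie algebra is the space of conjugation-invariant vectors in the Lie algebra of $G$, so there are no such nonzero vectors, and no nonzero invariant linear forms. Every one-dimensional character of $G$ is therefore trivial on the identity component, and its order divides the number $\ell$ of components.

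Decompose the defining representation into irreducible blocks. Let $\widehat G$ be the group of block-diagonal unitary matrices in which each block satisfies $\det^\ell=1$. Then $G\subset\widehat G$. The Lie algebra of $\widehat G$ has traceless blocks, so by Schur's lemma
$$
\text{the only element of } \operatorname{Lie}\widehat G \text{ that commutes with } G \text{ is } 0. \tag{S1}
$$
All arithmetic is done in $\widehat G$.

For levels $k=0,1,2,\dots$ put
$$
q_k=2^{(k+k_0)^3},\quad Q_k=q_k^{100},\quad m_k=q_k^{90},\quad U_k=cQ_k,\quad \sigma_k=Q_k^{-10},\quad \tau_k=q_kQ_k\sigma_k,
$$
$$
L_k=\prod_{j<k}Q_j,\qquad T_k=c^kL_k,\qquad r_k=q_kL_k,\qquad \lambda_k=32c^k\lambda_{k-1},\quad\lambda_{-1}=1 .
$$
Here $c$ is an absolute constant, a power of two large enough for the schedule below. Constants in $O(\cdot)$ depend only on the matrix group $G$. We take $k_0$ large in terms of $G$ and $\delta$. In particular, for all $k$,
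$$
q_{k+1}\le q_k^{1.01},\qquad 10^4c\,\lambda_k\le q_k . \tag{S2}
$$
A parameter written without a subscript belongs to level $k$.

### B. Words, links and spins

A *level-$k$ vertex* $v=(x,t)$ is located at the physical spacetime point $(L_kx,T_kt)$. Its *block* is the set of physical sites $L_kx+[0,L_k)^2$ at that time. Distances between level-$k$ vertices are measured in the coordinates $(x,t)$ unless they are called physical. The nine *predecessors* of $v$ are the vertices $u=(y,t-1)$ with $|y-x|\le1$. Each gives an *edge* $e=(u,v)$ with *head* $v$.

Each vertex carries a *word* of $O(\log Q)$ bits, made of:

- a *position* in $\mathbb Z_Q^2\times\mathbb Z_U$;
- nine matrices $Y_e$, called *links*, one for each incoming edge;
- a bounded number of registers, one of which is the *readout matrix* $B_v$.

A deterministic rule $f_k$, defined below, computes the word of $v$ from the words of its predecessors and from its own links. The links are an external input to $f_k$.

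Matrices are stored with dyadic entries of $O(\log Q)$ bits. A stored matrix that satisfies the defining equations of $\widehat G$ to within $Q^{-20}$ stands for the nearest point of $\widehat G$. Any other string, including a blank, stands for $I$. Products, inverses, and logarithms and exponentials near the identity can be computed with error $O(Q^{-20})$ in time polynomial in $\log Q$.

Each vertex will also be assigned a *frame* $g_v\in\widehat G$. The *link error* of $e=(u,v)$ is
$$
\eta_e=g_vY_eg_u^{-1}.
$$
A matrix register at $v$ with content $B$ is said to hold the *spin* $g_vB$. A spin is moved along $e$ by replacing $B$ with $Y_eB$. Up to rounding, this changes the spin $s$ to $\eta_es$. A spin is held in place by moving it along the edge from $(x,t-1)$ to $(x,t)$. Although $f_k$ does not know the frames, it can compute $s^{-1}s'$ for two spins at the same vertex, and it can multiply a spin on the right by a stored matrix. We write $\psi_v=g_vB_v$.

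**The physical rule.** A physical state is a frame in $G$ together with a level-$0$ word, and $G$ acts by left multiplication on the frame. Fix a continuous partition of unity $\{\chi_Y\}$ on $G$, indexed by stored matrices, with $\chi_Y$ supported within $O(Q_0^{-20})$ of $Y$. At a vertex $v$, the rule $\mathcal A$:

1. draws $g_v$ from the Haar measure on $G$;
2. independently sets each link $Y_{(u,v)}$ to $Y$ with probability $\chi_Y(g_v^{-1}g_u)$;
3. applies $f_0$.

This is a symmetric rule, and $\psi_v$ is its order parameter. It remains to define the $f_k$.

### C. The schedule

*Colony* $C\in\mathbb Z^2$ consists of the level-$k$ sites $QC+[0,Q)^2$. *Period* $n$ consists of the times $(n-1)U<t\le nU$. Together they simulate the level-$(k+1)$ vertex $V=(C,n)$.

The *correct position* of $(x,t)$ is $(x\bmod Q,\ t\bmod U)$. The rule $f_k$ first updates the position by Toom's rule. The three *Toom predecessors*, at sites $x$, $x+\hat e_1$ and $x+\hat e_2$, each propose their own position shifted by the appropriate offset. A value proposed at least twice wins; if there is none, the first proposal wins.

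The rule then executes the instruction that the schedule attaches to the new position. Which registers it reads depends only on this position. Registers that it does not write are blanked. The *scheduled update* at a vertex is the instruction for its correct position.

In coordinates relative to a colony, the *sensor* is the square $[0,m)^2$, its *root* is $(0,0)$, and the *interior* is $[10m,Q-10m]^2$. A *row* is a set of $q$ horizontally consecutive sites that stores strings one bit per site. Each colony has five rows in the sensor, called *relays*, and five rows within distance $m$ of its center, called *stations*. Distinct rows are at least $m/10$ apart.

We use three operations.

*Broadcast.* A spin or a digital value is copied over a square, first along one horizontal line and then along all columns.

*Vote.* Each of five rows sends its string to each of five receiving rows, in 25 successive flights. Each receiver then takes the bitwise majority. In a flight, the string moves rigidly at unit speed, first horizontally and then vertically.

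*Robust mean.* Let $z=(z_x)$ be a family in $\widehat G$ indexed by the sensor, and let $x_1,x_2,x_3$ be three fixed corners. Put $\zeta=z_{x_1}$ if $\|z_{x_1}-z_{x_2}\|\le20\tau$, and $\zeta=z_{x_3}$ otherwise. Define
$$
M(z)=\zeta\exp\Big(m^{-2}\sum_{x:\ \|z_x-\zeta\|\le40\tau}\log(\zeta^{-1}z_x)\Big). \tag{S3}
$$
Note that $M(hz)=hM(z)$. For stored matrices, $M$ is computed by collecting the corner values, broadcasting $\zeta$, and summing along columns and then along one horizontal line.

In period $n$, colony $C$ does the following.

1. **Readout.** The first station holds the word of $(C,n-1)$ and a spin called the *anchor*. Multiply the anchor on the right by the readout matrix in that word, and broadcast the result over the interior. At the last step of the period, move it into the readout registers. It is held there until it is replaced one period later.

2. **Transport.** The sensor holds a *patch*, meaning one spin per site, made in period $n-1$. Move a copy rigidly, first horizontally and then vertically, to the sensor of each of the nine colonies in the $3\times3$ block around $C$.

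3. **New patch.** Start a spin at the root with register content $I$ and broadcast it over the sensor, obtaining $s^1$. Repeat, obtaining $s^2$. Test whether $(s^1_x)^{-1}s^2_x$ is within $\tau$ of its value at the root for every $x$. Then make a third broadcast $s^3$. The new patch $s$ is $s^1$ if the test passed, and $s^3$ otherwise.

4. **Comparison.** At a fixed *comparison time*, form $z_x=s_x^{-1}\tilde s_x$ for each of the nine old patches $\tilde s$, and compute $M(z)$. Write the nine results on every relay, in the format of level $k+1$. Send a copy of the root's new spin, horizontally and then vertically, to the first station as the new anchor.

5. **Delivery.** Hold two votes from the relays to the relays, and then one vote from the relays to the stations.

6. **Simulation.** Through nine votes, the stations receive the words held by the stations of the nine colonies in the $3\times3$ block around $C$. Each station applies $f_{k+1}$ to these words, with the delivered string as links. The result replaces its word.

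At the end of a period, only the station words, the anchor, the new patch and the readout registers are kept. Readout registers outside the interior are always blank.

Each flight, broadcast, sum or computation takes $O(Q)$ steps. We surround each by $Q$ idle steps, during which the registers in use are held. This fixes $c$.

The reference to $f_{k+1}$ is resolved by the usual fixed-point construction [15,16]. In step 6 a station acts as the tape of a universal Turing machine, and $f_k$ writes a program text and the integers $k_0$ and $k+1$ on this tape. Given that text, one update of $f_k$ is computable from $k_0$, $k$ and its inputs in time polynomial in $k+k_0$. This is because the schedule is described by a bounded number of linear inequalities in the position, and one update involves a bounded number of arithmetic operations. By Kleene's recursion theorem, the text can be taken to be that of the program computing $f_k$ itself. The text does not depend on $k_0$. So for large $k_0$, the evaluation of $f_{k+1}$ fits in $q_k$ sites and $q_k$ steps at every level.

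Two properties of the schedule are needed in Sec. IV. Let $\Omega$ consist of all vertices in sensors, together with all vertices in the horizontal and vertical strips of width $m$ through the sensors during step 2. For $a=1,2$, let $\Omega_a$ be the set of vertices within spacetime distance $am$ of $\Omega$.

**(P1) Nothing enters the sensing region.** *The scheduled update at a vertex of $\Omega_a$ reads only vertices of $\Omega_a$.*

Indeed, all work with patches and relays happens inside $\Omega$. The interiors and the flights between stations avoid $\Omega_2$, since those flights stay far from the sensors and do not occur near step 2. The anchor and the flights from relays to stations start in a sensor and move monotonically away from it.

**(P2) Registers have short memory.** *Suppose that the scheduled updates are performed throughout periods $n-1$ and $n$ in a colony and its neighbors. Then the five stations of the colony agree at the end of each of these periods. The words in the colony at time $nU$ are determined by these two station words and by the level-$k$ links in the colony during the two periods. Inside $\Omega_2$, they are determined by the links alone.*

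Indeed, the five stations receive identical strings in each period. The patch and the anchor are made from scratch in period $n$. The readout comes from the anchor and the station word of period $n-1$.

### D. Runs and decoding

Fix a top level $K$. No estimate will depend on it. At time $0$, give the level-$K$ words correct positions and blank registers. Recursively, give the level-$k$ words correct positions, put the corresponding level-$(k+1)$ word in all five stations, and leave everything else blank. Choose the physical frames independently from Haar measure.

A *run* is the perturbed evolution from this state. We realize it using independent *inputs* at the physical spacetime points. An input consists of a fault bit, a Haar element, and a uniform random number used to sample the links or $\mathcal N_{x,t}$. A *fault* is a point where $\mathcal N_{x,t}$ is used. We allow faults to be suppressed up to a deterministic time.

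Higher-level words and frames are defined recursively. The word of $V=(C,n)$ is the bitwise majority of the five station words of $C$ at time $nU$. Its frame is
$$
g_V=M(s),
$$
where $s$ is the family of spins in the new-patch registers at the comparison time, and $M$ is evaluated exactly. By induction, the word and frame of a level-$k$ vertex are functions of the physical states on the sites of its block during the $T_k$ physical steps ending at that vertex.

The law of a run is invariant under $G$. A rotation $h$ fixes all words and sends every frame $g_v$ to $hg_v$. Therefore
$$
h\eta_eh^{-1}\ \text{ has the same law as }\ \eta_e\qquad\text{for all }h\in G. \tag{S4}
$$

## III. Digital errors

The methods of this section are standard in fault-tolerant cellular automata [15,18,19]. We prove the precise statements that we need.

**Definition 2 (damage).** A level-$0$ vertex is *faulty* if it is a fault. For $k\ge1$, a level-$k$ vertex at positive time is *faulty* if its word differs from $f_k$ applied to its predecessors' words and its own links. A vertex is *damaged* if it is faulty or its position is incorrect.

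An undamaged vertex performs its scheduled update. Put $D=10c$. For a level-$(k+1)$ vertex $V$, let $N(V)$ be the set of level-$k$ vertices within $D$ colonies and $D$ periods of $V$. By (S2), it lies within physical distance $r_{k+1}/100$ of $V$.

**Lemma 4 (one small cube is harmless).** *Suppose the damaged vertices of $N(V)$ lie in a cube of side $q^2$. Then $V$ is not faulty. Its links are the bitwise majority of its relays just before the last vote of step 5.*

*Proof.* The cube meets at most one row and at most one flight. Consider a vote in which all senders other than that row hold the same string. Every receiver other than that row gets at least three correct copies, and so recovers the string.

In each colony and period, the cube misses one of the two votes among relays. After that vote all five relays hold a common string. By the previous paragraph, at least four relays hold it before the last vote, and it reaches every station that the cube does not meet.

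The cube misses one of the periods $n-3,n-2,n-1$, and at the end of that period the stations of each colony near $V$ agree. (For small $n$, use time $0$.) Apply the first paragraph to the votes of step 6 in each following period. Every station not met by the cube receives the decoded predecessor words and the common relay string, and applies $f_{k+1}$ to them. ∎

We next sort the faults by scale, using the chunks of [18]. Choose $k_1$ so that $\rho c^k\le q_k$ for all $k\ge k_1$. This choice affects only the analysis.

A *$k_1$-chunk* is a single fault. For $j\ge k_1$, a *$(j+1)$-chunk* is a disjoint union of two $j$-chunks that has physical diameter at most $r_{j+1}/2$. Let $E_j$ be the union of all $j$-chunks, and put $E_j=E_{k_1}$ for $j<k_1$. Faults in $E_j\setminus E_{j+1}$ have *rank* $j$.

**Lemma 5 (islands).** *The faults of rank $j$ split into islands of physical diameter at most $r_j$, at mutual distances greater than $r_{j+1}/3$. There is $p_c>0$ such that for $p\le p_c$,*
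$$
\sum_{j\ge0}Q_j^{100}(q_jr_j)^3\,\sup_u\mathsf P[u\in E_j]\le1. \tag{S5}
$$

*Proof.* Suppose two faults of rank $j$ are at a distance in $(r_j,r_{j+1}/3]$. Then $j$-chunks containing them are disjoint, and their union is a $(j+1)$-chunk. This contradicts their rank and proves the first claim.

Let $n_j$ count the possible $j$-chunks containing a given point. Then $n_{k_1}=1$ and $n_{j+1}\le(r_{j+1}+1)^3n_j^2$. Since $\log r_j$ grows polynomially in $j$, we get $n_j\le A^{2^{j-k_1}}$ for some finite $A$. Hence $\mathsf P[u\in E_j]\le(Ap)^{2^{j-k_1}}$ for $j\ge k_1$, while this probability is at most $p$ for smaller $j$. The sum in (S5) therefore tends to $0$ with $p$. ∎

We assume $p\le p_c$ from now on. Almost surely, every fault then has a finite rank.

**Lemma 6 (Toom's rule with islands).** *Suppose the faulty level-$k$ vertices are partitioned into clusters of ranks $j\ge k$. Suppose clusters of rank $j$ have diameter at most $d_j$, where $d_j\ge3$, and mutual distances at least $b_j$, and that*
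$$
\sum_{i<j}d_i\le d_j/24\quad\text{for all }j,\qquad \sum_i d_i/b_i\le1/600 .
$$
*Then every damaged vertex is within $5d_j$ of a cluster of rank $j$, for some $j$.*

*Proof.* Define $W_j$ by induction on time: a vertex is in $W_j$ if it is faulty of rank less than $j$, or if two of its Toom predecessors are in $W_j$. These sets increase with $j$, the set $W_k$ is empty, and their union contains all damaged vertices. We show, by induction on $j$ and then on time, that each $v\in\Delta_j:=W_{j+1}\setminus W_j$ is within $5d_j$ of a cluster of rank $j$.

A vertex of $\Delta_j$ that is not faulty of rank $j$ has at least one Toom predecessor in $\Delta_j$. It has at least two, unless one of its Toom predecessors is in $W_j$. In that case call it *obstructed*.

Follow three paths backward from $v$ inside $\Delta_j$, each until it reaches a faulty vertex of rank $j$. Every step has spatial displacement $0$, $\hat e_1$ or $\hat e_2$. At unobstructed vertices, let the first path avoid $\hat e_1$, the second avoid $\hat e_2$, and the third avoid $0$. By the induction on time and the separation of clusters, all three paths stay within $5d_j$ of one cluster after leaving $v$, and they end in that cluster. Each has length at most $12d_j$.

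By the induction on $j$, an obstructed vertex is within $5d_i+1$ of a cluster of some rank $i<j$. A path spends at most $12d_i$ steps that close to one such cluster, and it approaches at most $1+24d_j/b_i$ of them. So each path has at most
$$
\sum_{i<j}12d_i\,(1+24d_j/b_i)\le d_j
$$
obstructed steps. The first path therefore moves at most $d_j$ along $\hat e_1$, and the second at most $d_j$ along $\hat e_2$. The third ends within $d_j$ of both, so it moves at most $2d_j$ in each direction. It moves at every unobstructed step, so its length is at most $5d_j$. ∎

**Proposition 7 (location of damage).** *Every damaged level-$k$ vertex is within physical distance $\lambda_kr_j$ of an island of some rank $j\ge k$.*

*Proof.* Assume that every faulty level-$k$ vertex is within physical distance $2\lambda_{k-1}r_j$ of an island of some rank $j\ge k$. This is true for $k=0$. Assign each faulty vertex to one such island. The resulting clusters satisfy Lemma 6 with
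$$
d_j=6\lambda_{k-1}r_j/L_k,\qquad b_j=r_{j+1}/(4T_k),
$$
because $d_{j+1}/d_j\ge Q_j$ and $d_j/b_j\le\lambda_k/Q_j\le1/q_j$. Damage therefore lies within physical distance $2\lambda_{k-1}r_j+5d_jT_k\le\lambda_kr_j$ of an island of rank $j\ge k$.

Now let the level-$(k+1)$ vertex $V$ be farther than $2\lambda_kr_j$ from all islands of each rank $j\ge k+1$. Then all damage in $N(V)$ comes from at most one island, of rank $k$. It fits in a cube of side $3\lambda_kq\le q^2$, so $V$ is not faulty by Lemma 4. This is the assumption at level $k+1$. ∎

**Definition 3 (clean vertices).** A level-$k$ vertex $v$ is *clean* if its physical distance from $E_j$ exceeds $2\lambda_kr_j$ for every $j\ge k$. It is *late* if its physical time is at least $2r_k$. We write $\mathcal B(v)$ for the physical spacetime ball of radius $r_k$ around it.

Clean vertices are undamaged by Proposition 7, and (S5) gives
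$$
\mathsf P[v\text{ is not clean}]\le Q_k^{-100}. \tag{S6}
$$

Suppose the level-$(k+1)$ vertex $V$ is clean. At most one island of rank $k$ comes within physical distance $r_{k+1}/10$ of it. A vertex of $N(V)$ is clean unless it is within physical distance $2\lambda_kr_k$ of this island. So the unclean vertices of $N(V)$ lie in a cube $J(V)$ of side $q^2$, which we take to be empty when there is no such island. In particular it is empty when $k<k_1$. Membership in $E_k$ depends only on faults within distance $r_k$. Hence, for clean $V$, the cube $J(V)$ can be chosen as a function of the faults in $\mathcal B(V)$.

## IV. Link errors are determined locally

Compare two runs with the same perturbation and the same initial words. Call a vertex $v$ *sealed* if it is late, it is clean in both runs, and the two runs have the same inputs in $\mathcal B(v)$.

**Proposition 8 (locality).** *Let $v$ be a sealed level-$k$ vertex.*

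*(a) Its frame and its links are the same in both runs.*

*(b) Suppose also that the level-$k$ words agree at all vertices within distance $D$ of $v$ that are not later than $v$. Then the physical states agree on the block of $v$.*

Part (a) assumes nothing about the words. It holds even if the two runs store different orientations, and even though faults of lower rank near $v$ can read them.

*Proof.* We prove both parts by induction on $k$. At level $0$, neither $v$ nor any of its predecessors is a fault. Their frames, and the links of $v$, are then functions of their inputs. This gives (a), and (b) follows.

Let $V=(C,n)$ be sealed at level $k+1$. The cube $J=J(V)$ is the same in both runs. Every vertex of $N(V)\setminus J$ is sealed. It therefore performs its scheduled update, and by (a) at level $k$ it has the same frame and links in both runs. The cube meets at most two consecutive periods, so we can choose $n_0\in\{n-1,n-5\}$ such that it misses periods $n_0-1$, $n_0$ and $n_0+1$.

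For $a=1,2$ define the cones
$$
\mathcal K_a=\{(x,t):\ n_0U\le t\le nU,\ \ \operatorname{dist}(x,\text{colony }C)\le aQ+nU-t\}\subset N(V).
$$
To prove (a), put $X_a=\mathcal K_a\cap\Omega_a$. To prove (b), put $X_a=\mathcal K_a$. In both cases the following hold.

- After time $n_0U$, the scheduled update at a vertex of $X_a$ reads only vertices of $X_a$. For (a), this uses (P1).
- $X_2$ contains every vertex within distance $m/2$ of $X_1$ whose time lies in $[n_0U,nU]$.
- The words on $X_2$ agree at time $n_0U$. This follows from (P2). For (b), the station words needed in (P2) agree by hypothesis.

We claim that words and frames agree on all of $X_1$. If $J$ misses $X_1$, this follows by induction on time.

Suppose instead that $J$ meets $X_1$, and let $t_1$ be the last time before $J$. Then $t_1\ge(n_0+1)U$. By induction on time, the words agree on $X_2$ up to time $t_1$. Since $q^4\ll m$, part (b) at level $k$ applies to every vertex at time $t_1$ within distance $q^4$ of $J$. The physical states thus agree on the blocks of all these vertices.

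Because $J$ is nonempty, we have $k\ge k_1$. During one level-$k$ step, physical influence travels at most $\rho T_k\le qL_k$ sites, which is $q$ blocks. From time $t_1$ to the end of $J$ it travels at most $2q^3$ blocks. The inputs in this region agree. So the physical states agree on all sites under $J$, from time $t_1$ to the end of $J$. In particular, words and frames agree on $J$. The induction on time can now be continued through $X_1$, which proves the claim.

For (a), the set $X_1$ contains the sensor of $C$ throughout period $n$. The new patch therefore agrees, and so does $g_V$. The relays agree as well, so the links of $V$ agree by Lemma 4.

For (b), consider a level-$k$ vertex of colony $C$ at time $nU$. If it is in $J$, we have just shown that the physical states agree on its block. Otherwise part (b) at level $k$ applies to it, since the words agree on $\mathcal K_1$. These blocks make up the block of $V$. ∎

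Call an edge *late* if both its endpoints are.

**Corollary 9 (decoupling).** *Let $e=(u,v)$ be a late level-$k$ edge, and let $\phi_e$ be a scalar or matrix function of $\eta_e$ with norm at most $1$. Let $\tilde\phi_e$ be its conditional expectation given the inputs in $\mathcal B(u)\cup\mathcal B(v)$. Then*
$$
\mathsf E\|\phi_e-\tilde\phi_e\|\le8Q^{-100}.
$$
*For any family of such edges whose heads are pairwise more than $3q$ apart, the $\tilde\phi_e$ are independent.*

*Proof.* Form a second run by resampling all inputs outside the two balls. By Proposition 8(a), $\eta_e$ is unchanged if $u$ and $v$ are clean in both runs. By (S6), this fails with probability at most $4Q^{-100}$. Jensen's inequality gives the bound. Edges with heads more than $3q$ apart have disjoint balls, which gives independence. ∎

## V. Link errors shrink

Put
$$
\epsilon=\tau^2+\tau q^2/m^2=O(\sigma q^{-77}).
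$$
The rounding errors accumulated in any calculation below are $O(Q^{-18})$, and so are $O(\tau^2)$.

**Lemma 10 (the robust mean is nearly linear).** *Let $X$ be a subset of the sensor of diameter at most $6q$. Suppose that all $z_x$ with $x\notin X$ are within $5\tau$ of one element of $\widehat G$. Then $M(z)=\langle z\rangle+O(\epsilon)$, where $\langle\cdot\rangle$ is the ordinary matrix average over $x\notin X$. The same holds when $M$ is computed with rounding.*

*Proof.* At most one of the three corners is in $X$. Hence $\zeta$ is within $26\tau$ of the common element, allowing for rounding, and every $x\notin X$ is included in the sum (S3). Expanding the logarithm and the exponential gives
$$
M(z)=\zeta+m^{-2}\sum_{x\text{ included}}(z_x-\zeta)+O(\tau^2).
$$
Each term is $O(\tau)$. Dropping the terms in $X$ and adjusting the normalization costs $O(\tau q^2/m^2)$. ∎

Call a level-$k$ edge *bad* if $\|\eta_e-I\|>\sigma_k$.

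**Proposition 11 (renormalization of link errors).** *A late level-$k$ edge is bad with probability at most $Q_k^{-10}$.*

*Proof.* At level $0$, an edge can be bad only if its head is a fault, so (S6) gives the claim. Assume it at level $k$, and let $(V',V)$ be a late edge at level $k+1$.

*Step 1: bad edges are isolated.* Apply Corollary 9 to indicators. Two late edges with heads more than $3q$ apart are both bad with probability at most $Q^{-20}+16Q^{-100}$. There are $O(Q^3)$ vertices and edges in $N(V)$. Together with (S6), this shows that the following event has probability $1-O(Q^{-14})$: no vertex of $N(V)$ is damaged, and the heads of all its bad edges lie in one cube $Z$ of side $3q$. Steps 2 and 3 take place on this event.

*Step 2: patches are nearly constant.* A spin carried along at most $3U$ edges, none of them bad, changes by less than $\tau/10$. Consider the creation of the patch of $V$ or of $V'$. There are three cases.

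- *The test fails.* Then a bad edge occurred before the test. The idle steps ensure that $Z$ misses the third broadcast and everything after it.
- *The test passes, and $Z$ misses the first broadcast.* Then every spin of the patch stays within $\tau/10$ of the initial root spin, unless its own later trajectory meets $Z$.
- *The test passes, and $Z$ meets the first broadcast.* Then $Z$ misses the second broadcast and everything after it. So $s^2$ is within $\tau/10$ of a constant. The test forces $s^1$ to be within $2\tau$ of a constant, with room for its later transport.

Let $s'$ and $s$ be the patches of $V'$ and $V$ at their own comparison times. Let $\tilde s$ be the copy of $s'$ that is compared with $s$. In every case, each of these three families is within $2\tau$ of a constant outside the set $X$ of indices whose trajectories meet $Z$.

Patches move rigidly at speed at most one. By the time the new patch is created, the old one is at rest on the same sensor. Hence $X$ has diameter at most $6q$.

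*Step 3: the new error is an average of old errors.* By Lemma 10, for $x\notin X$ we can write
$$
s'_x=g_{V'}+\alpha_x,\qquad s_x=g_V+\beta_x,
$$
where $\alpha_x,\beta_x=O(\tau)$ and $\langle\alpha\rangle,\langle\beta\rangle=O(\epsilon)$.

Let $\gamma_x$ be the path of $U$ edges along which $s'_x$ is carried to become $\tilde s_x$. These paths are deterministic spatial translates of one another, and they are vertex-disjoint. Put $\xi_e=\log\eta_e$ if $e$ is not bad, and $\xi_e=0$ otherwise. Put $\Xi_x=\sum_{e\in\gamma_x}\xi_e$, so that $\|\Xi_x\|\le\tau$ for every $x$. For $x\notin X$,
$$
s_x^{-1}\tilde s_x=(g_V+\beta_x)^\dagger\,(I+\Xi_x)\,(g_{V'}+\alpha_x)+O(\tau^2).
$$
There is no damage, so the link $Y_{(V',V)}$ is the computed robust mean of this family. Apply Lemma 10 once more. The terms linear in $\alpha$ and $\beta$ average to $O(\epsilon)$, and restoring the indices in $X$ to the average of $\Xi$ costs $O(\epsilon)$. We obtain
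$$
\eta_{(V',V)}=I+m^{-2}\sum_x\sum_{e\in\gamma_x}\xi_e+O(\epsilon). \tag{S7}
$$

*Step 4: the average is small.* We estimate the sum in (S7) without conditioning on the event of Step 1. Each $\xi_e$ lies in $\operatorname{Lie}\widehat G$ and has norm at most $2\sigma$. By (S4), its expectation commutes with $G$. By (S1),
$$
\mathsf E\,\xi_e=0 .
$$
Replace each $\xi_e$ by its conditional expectation $\tilde\xi_e$ from Corollary 9. By Markov's inequality, this changes the normalized sum by at most $\sigma/Q$, except with probability $O(Q^{-98})$.

Sort the $m^2U$ edges into $O(q^3)$ classes according to the coordinates of their heads modulo $4q$. Within one class the $\tilde\xi_e$ are independent, centered and bounded by $2\sigma$. By Hoeffding's inequality, the real or imaginary part of a given entry of a class sum exceeds $q\sigma m\sqrt U$ in absolute value with probability at most $2e^{-q^2/8}$.

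Combining these estimates, with probability $1-O(Q^{-14})$ we have
$$
\|\eta_{(V',V)}-I\|=O\big(q^4\sigma\sqrt U/m+\sigma/Q+\epsilon\big)=O(\sigma q^{-36}).
$$
By (S2), $\sigma_{k+1}\ge\sigma q^{-10}$ and $Q_{k+1}^{-10}\ge Q^{-10.1}$. For large $k_0$, the claim follows at level $k+1$. ∎

## VI. The memory and its stationary states

*Proof of Theorem 1.* The negative half is Proposition 3. For the positive half we use the rule of Sec. II. The rule depends on $k_0$, but not on $\rho$ or on the perturbation.

*One level of readout.* The *children* of a level-$(k+1)$ vertex $V=(C,n)$ are the level-$k$ vertices of colony $C$ with times in $[(n+1)U,(n+2)U)$. Let $o(V)$ be the level-$k$ vertex at which the first broadcast of step 3 starts in period $n$.

Suppose $V$ is late. By (S6) and Proposition 11, with probability $1-O(Q^{-7})$ the set $N(V)$ contains no damaged vertex and no bad edge. On this event the test passes, and every spin of the patch is within $\tau$ of $g_{o(V)}$. The readout spin of a child in the interior is obtained from one of these spins by transport along at most $3U$ edges and right multiplication by $B_V$. Hence
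$$
\|g_V-g_{o(V)}\|=O(\tau_k),\qquad \|\psi_v-\psi_V\|=O(\tau_k)\quad\text{for every child $v$ in the interior.} \tag{S8}
$$

*All levels.* Choose a late level-$K$ vertex $V_*$ outside the level-$K$ interiors. If it is undamaged, its readout register is blank, so $\psi_{V_*}=g_{V_*}$. Apply $o$ to $V_*$ a total of $K$ times, and let $H\in G$ be the physical frame at the resulting vertex.

The level-$0$ descendants of $V_*$ fill a box $\Lambda\times[t_*,t_*+T_K)$. Here $\Lambda$ is a square of side $L_K$, and $t_*$ is later than $V_*$. For all but a fraction $O(\sum_km_k/Q_k)$ of the sites of $\Lambda$, a descendant at that site and all its ancestors below level $K$ lie in interiors. For each such descendant $v$, apply (S8) along its line of ancestors and along the line defining $H$. This gives
$$
\|\psi_v-H\|=O\Big(\sum_k\tau_k\Big)\quad\text{with probability}\quad1-O\Big(\sum_kQ_k^{-7}\Big).
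$$
Take $k_0$ so large that the exceptional fraction, the error and the failure probability are each at most $\delta/2$.

*The initial distribution.* Suppress all faults up to and including time $t_*$. Let $\mu_K$ be the law of the configuration at time $t_*$, rotated by $H^{-1}$ and recentered at a uniformly random site of $\Lambda$. This law does not depend on the perturbation.

Given a symmetric perturbation, switch on its corresponding spacetime translate after time $t_*$. The element $H$ is determined before time $t_*$, and the later evolution is Markov and commutes with $G$. So the rotated and recentered evolution is the perturbed process started from $\mu_K$. For $0\le t<T_K$ we conclude that
$$
\mathsf P_{\mu_K}\big[\|\psi(s_x(t))-I\|>\delta\big]\le\delta+O(|x|/L_K). \tag{S9}
$$

The frames at time $t_*$ are freshly drawn and independent of $H$. Under $\mu_K$ they are therefore independent and Haar distributed. Thus every finite marginal of $\mu_K$ has density at most $1$ with respect to Haar measure on frames and counting measure on words.

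By weak-$*$ compactness in $L^\infty$ and a diagonal argument, a subsequence of the $\mu_K$ converges on all bounded measurable local functions to a probability measure $\mu$. The limit is translation invariant because $L_K\to\infty$. The probability in (S9) is the expectation of a bounded measurable local function of the initial state, so the bound passes to $\mu$. This is (1) for $h=I$. Symmetry gives it for every $h$. ∎

*Proof of Corollary 2.* Take the memory with $\delta=1/4$, and let $a$ be its density with respect to the invariant probability measure on $S$. Consider the symmetric transition densities of range $\rho$ at supremum distance less than $p_c/2$ from $(1-p_c)a+p_c$. They form a nonempty open set. Each is at least $(1-p_c)a+p_c/2$. It is therefore bounded away from zero and defines a symmetric perturbation of strength $p_c$.

Run such an automaton from $\mu$, and average its laws over the times $1,\dots,T$. The finite marginals of these averages have densities bounded uniformly in $T$. A subsequence thus converges on all bounded measurable local functions. The transition operator preserves this class of functions, so the limit $\nu$ is stationary. It is also translation invariant, and it satisfies $\nu[\|\psi(s_0)-I\|>\delta]\le\delta$.

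The matrix $\Psi=\int\psi(s_0)\,d\nu$ obeys $\|\Psi-I\|\le3\delta<1$, so it is invertible. The stationary state $h\nu$ has mean order parameter $h\Psi$. These matrices are distinct for distinct $h\in G$, and hence so are the states. ∎
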